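# Weakly continuous V-prox-regular functions on Sobolev spaces: a sharp convexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounkhel's theory of the V-Moreau envelope and the generalized $(f,\lambda)$-projection replaces convexity by V-prox-regularity. We determine when this admits nonconvex weakly sequentially continuous functions on $W_0^{1,p}(\Omega;\mathbb R^m)$, where $\Omega\subset\mathbb R^n$ is bounded and open and the norm is $\|\nabla u\|_{L^p}$. All such functions that are V-prox-regular over a ball are convex there if and only if $p>2\min\{n,m+1\}$. Above this exponent, the conclusions of the theory fail together with its hypothesis. If $f$ is weakly sequentially continuous, Fréchet differentiable, bounded below and convex on no ball, then its projection is multivalued on a dense set for every $\lambda>0$. The same exponent governs weakly closed V-prox-regular sets near boundary points given by a regular $C^1$, weakly sequentially continuous constraint. For every $1<p<\infty$, we also find exactly the directions in which convexity is forced at a given nonzero point.

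**Keywords:** V-Moreau envelope; generalized $(f,\lambda)$-projection; V-prox-regular functions; V-prox-regular sets; laminates; null Lagrangians

**Mathematics Subject Classification:** 49J52, 49J53, 49J45, 46E35

## 1. Introduction and preliminaries

Throughout, $m,n\ge1$, $1<p<\infty$, and $\Omega\subset\mathbb R^n$ is nonempty, bounded and open. We work in
$$X=W_0^{1,p}(\Omega;\mathbb R^m),\qquad \|u\|=\Big(\int_\Omega|\nabla u|^p\Big)^{1/p},$$
where $|\cdot|$ is the Euclidean norm of a matrix. We put
$$q=\max\{2,p\},\qquad p_*=2\min\{n,m+1\}.$$
Balls $B(u,\rho)$ are open, and $\psi_S$ is the indicator function of $S$. *Weakly continuous* always means weakly sequentially continuous.

Let $\phi=\frac12\|\cdot\|^2$, let $J=\phi'$ be the normalized duality mapping, and let
$$V(v^*,w)=\|v^*\|^2-2\langle v^*,w\rangle+\|w\|^2\ \ge\ (\|v^*\|-\|w\|)^2.$$
Then $V(Jv,w)=2[\phi(w)-\phi(v)-\langle Jv,w-v\rangle]$, and
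$$V(v^*,w)-V(v^*,v)=V(Jv,w)-2\langle v^*-Jv,w-v\rangle. \tag{1.1}$$

The next two definitions follow [4, 5].

**Definition 1.1.** Let $S\subset X$ be nonempty and closed, $f:X\to\mathbb R$, and $\lambda>0$. The *V-Moreau envelope* is
$$e^V_{\lambda,S}f(v^*)=\inf_{w\in S}\Big\{f(w)+\frac1{2\lambda}V(v^*,w)\Big\},\qquad v^*\in X^*.$$
The set of minimizers is the *generalized $(f,\lambda)$-projection* $\pi_S^{f,\lambda}(v^*)$. For $f=0$ it is written $\pi_S(v^*)$.

**Definition 1.2.**

1) We write $\xi\in\partial^\pi f(v)$ if, for some $\sigma>0$ and all $w$ near $v$,
$$\langle\xi,w-v\rangle\le f(w)-f(v)+\sigma V(Jv,w).$$
The set $\partial^{L\pi}f(v)$ consists of the weak limits of $\xi_k\in\partial^\pi f(v_k)$, where $v_k\to v$ and $f(v_k)\to f(v)$. We put $N^\pi(S;v)=\partial^\pi\psi_S(v)$.

2) A function $f$ is *V-prox-regular uniformly over* $S$ if, for some $r>0$,
$$\langle\xi,w-v\rangle\le f(w)-f(v)+\frac1{2r}V(Jv,w),\qquad \forall v,w\in S,\ \forall\xi\in\partial^{L\pi}f(v). \tag{1.2}$$
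It is *V-prox-regular near* $u$ if this holds over some ball centered at $u$.

3) A closed set $S$ is *generalized uniformly V-prox-regular* if, for some $r>0$,
$$\langle\nu,w-v\rangle\le\frac{\|\nu\|}{2r}V(Jv,w),\qquad \forall v,w\in S,\ \forall\nu\in N^\pi(S;v). \tag{1.3}$$
By (1.1), this is the condition $v\in\pi_S(Jv+r\nu/\|\nu\|)$, for $\nu\ne0$, used in [4].

We also need a notion from the calculus of variations. A *finite laminate* with barycenter $Z\in\mathbb R^{N\times n}$ is a probability measure obtained from $\delta_Z$ by finitely many splittings. A splitting replaces an atom $\delta_Y$ by $\theta\delta_{Y_1}+(1-\theta)\delta_{Y_2}$, where $0<\theta<1$, $Y=\theta Y_1+(1-\theta)Y_2$ and $\operatorname{rank}(Y_1-Y_2)\le1$.

The following facts are known.

**Proposition 1.1.**

1) *The space $X$ is uniformly smooth and $q$-uniformly convex. In particular, the squared norms of $X$ and $X^*$ are $C^1$, and for each $\alpha>0$ there is $K_\alpha>0$ such that*
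$$\min\{\langle Jv-Jw,v-w\rangle,\ V(Jv,w)\}\ge K_\alpha\|v-w\|^q\qquad\text{if }\|v\|,\|w\|\le\alpha.$$

2) *If $\Phi:\mathbb R^{N\times n}\to[0,\infty)$ is continuous and $\mu$ is a finite laminate with barycenter $Z$, then*
$$\inf\Big\{\int_{(0,1)^n}\Phi(Z+\nabla\zeta):\zeta\in W_0^{1,\infty}((0,1)^n;\mathbb R^N)\Big\}\le\int\Phi\,d\mu.$$

3) *The subdifferential of a continuous convex function is norm-to-norm upper semicontinuous at each point of Fréchet differentiability.*

4) *(Schwarz) Put*
$$\underline D^2f(u;h)=\liminf_{t\to0}\frac{f(u+th)+f(u-th)-2f(u)}{t^2}.$$
*If $f$ is continuous on $[v,w]$ and $\underline D^2f(u;w-v)\ge0$ for all $u\in(v,w)$, then $f$ is convex on $[v,w]$.*

For 1), see [1] and [4, Proposition 1.1]. The infimum in 2) is the quasiconvex envelope of $\Phi$, which is rank-one convex and at most $\Phi$ [7, Theorems 5.3 and 6.9]. Part 3) is [10, Lemma 2.6], and 4) is classical.

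Generalized projections were first studied for convex data [1, 13]. Bounkhel and Bachar [5] treated nonconvex sets, adapting the prox-regularity of Poliquin and Rockafellar [11]. A parallel finite-dimensional theory is due to Laude, Ochs and Cremers [9]. In [4], Bounkhel relates differentiability of the envelope to single-valuedness and continuity of the projection (Theorems 2.2 and 2.3). He then obtains Hölder continuity of the projection for V-prox-regular data under some further assumptions (Theorem 3.3).

We ask how much nonconvexity these results can accommodate. Weakly continuous functions are the natural test class, since they are the usual lower-order terms of variational problems. The answer for $X$ is that every weakly continuous function which is V-prox-regular uniformly over a ball is convex there **if and only if $p>p_*$** (Theorem 2.2). In particular:

**Case 1.** For functions of one variable, convexity is forced exactly when $p>2$.

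**Case 2.** For scalar functions of $n\ge2$ variables, it is forced exactly when $p>4$.

**Case 3.** For systems with $m\ge n-1$, it is forced exactly when $p>2n$.

This follows from a rank condition that identifies, for every $p$, the directions in which convexity is forced at a nonzero point (Theorem 2.1).

For $p>p_*$, weakening V-prox-regularity does not help. If $f$ is weakly continuous, Fréchet differentiable and bounded below, then single-valuedness of $\pi_X^{f,\lambda}$ on an open set already makes $f$ convex near every projected point (Theorem 3.1). This fails for $p\le p_*$ (Theorem 3.2). Theorem 3.3 gives the same threshold for weakly closed sets, at boundary points defined by a regular $C^1$ weakly continuous constraint.

The closest earlier idea known to us comes from nonuniqueness examples for the $p$-Laplacian with $p>2$; see del Pino, Elgueta and Manásevich [8] and the survey [12]. There one takes $u$ constant on part of the domain, so that the second variation of the $p$-energy vanishes in some directions. The weight $|\nabla u|^{p-2}$ has also been studied when $u$ is a fixed solution of an equation [6, 12]. Here we perturb both $u$ and the direction, and determine which directions become degenerate in the weak limit. Our tools, laminates and the divergence structure of minors, are classical [3, 7]. We have not found the threshold or the rank condition in the literature.

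## 2. Main results on V-prox-regular functions

We first express V-prox-regularity without subdifferentials.

**Lemma 2.1.** *A weakly continuous function $f:X\to\mathbb R$ is V-prox-regular uniformly over a ball $B$ if and only if $f+\sigma\phi$ is convex on $B$ for some $\sigma>0$. The "if" part needs only norm continuity.*

*Proof.* Suppose that $f+\sigma\phi$ is convex on $B$. If $v\in B$ and $\xi\in\partial^\pi f(v)$, then $\xi+\sigma Jv$ is a Fréchet subgradient of this convex function, hence a subgradient on $B$. This is (1.2) with $r=1/\sigma$. The inequality passes to the limits defining $\partial^{L\pi}f$.

Conversely, assume (1.2), and let $\overline B(u,\rho)\subset B$. By weak compactness, $f$ is bounded on this closed ball, and $f+\sigma V(Ju,\cdot)$ attains its minimum over it at some point $v$. By Proposition 1.1(1), $v$ is an interior point when $\sigma$ is large. Then (1.1) gives $2\sigma(Ju-Jv)\in\partial^\pi f(v)$.

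Thus $\partial^\pi f$ is nonempty on a dense subset of $B$. By (1.2), the continuous function $F=f+\phi/r$ has a supporting affine minorant on $B$ at each point $v$ of this subset. Hence $2F(v)\le F(v+h)+F(v-h)$ whenever $v\pm h\in B$. By continuity this holds for all $v\in B$, so $F$ is convex. □

For $p>2$, the second-order behavior of $\phi$ is described by
$$E(v,w)=\int_\Omega|\nabla v|^{p-2}|\nabla w|^2\ \le\ \|v\|^{p-2}\|w\|^2.$$

**Lemma 2.2.** *Let $p>2$. For $v\ne0$ and $w\in X$,*
$$\frac{d^2}{dt^2}\phi(v+tw)\Big|_{t=0}\ge\|v\|^{2-p}E(v,w), \tag{2.1}$$
$$V(Jv,v+w)\le C_p\|v\|^{2-p}\big(E(v,w)+\|w\|^p\big). \tag{2.2}$$

*Proof.* We have $\langle Jv,w\rangle=\|v\|^{2-p}\int|\nabla v|^{p-2}\nabla v\cdot\nabla w$. The derivative in (2.1) is $\|v\|^{2-p}$ times
$$E(v,w)+(p-2)\Big[\int|\nabla v|^{p-4}(\nabla v\cdot\nabla w)^2-\|v\|^{-p}\Big(\int|\nabla v|^{p-2}\nabla v\cdot\nabla w\Big)^2\Big],$$
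where the integrands are zero on $\{\nabla v=0\}$. The bracket is nonnegative by the Cauchy–Schwarz inequality.

For (2.2), concavity of $s\mapsto s^{2/p}$ gives
$$\|v+w\|^2-\|v\|^2\le\tfrac2p\|v\|^{2-p}\big(\|v+w\|^p-\|v\|^p\big).$$
Now integrate the Taylor estimate
$$|a+b|^p-|a|^p-p|a|^{p-2}a\cdot b\le C_p\big(|a|^{p-2}|b|^2+|b|^p\big).\qquad\square$$

For $A\in\mathbb R^{m\times n}$ and a row vector $b\in\mathbb R^n$, let $d(A,b)$ be the dimension of the space spanned by $b$ and the rows of $A$.

**Definition 2.1.** A pair $(A,H)$ of $m\times n$ matrices is *$p$-flat* if $d(A,b)<p/2$ for every nonzero row $b$ of $H$. A pair $(u,h)\in X\times X$ is *$p$-flat* if $(\nabla u(x),\nabla h(x))$ is $p$-flat for almost every $x$.

**Example 2.1.** For $p\le2$, the pair $(u,h)$ is $p$-flat only if $h=0$. For $m=1$ and $2<p\le4$, it is $p$-flat exactly when $\nabla u$ and $\nabla h$ are linearly dependent almost everywhere. For $p>p_*$, every pair is $p$-flat.

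The next lemma is the main construction. A pair $(A,b)$ is viewed as a matrix with $m+1$ rows.

**Lemma 2.3.** *Let $b\ne0$, and let $L$ be the span of $b$ and the rows of $A$. Suppose that $s=\dim L<p/2$. For every $\varepsilon>0$ there is a finite laminate $\mu$ with barycenter $(A,b)$ such that*
$$\int\big(|A'-A|^p+|A'|^{p-2}|b'|^2\big)\,d\mu(A',b')<\varepsilon.$$
*Moreover, for each atom $(A',b')$, the rows of $A'$ lie in $L$ and $\operatorname{rank}A'\le\operatorname{rank}A$.*

*Proof.* For $c\ne0$, let $P_c$ be the matrix of the orthogonal projection onto $c^\perp$. We use two splittings:
$$\delta_{(C,c)}\ \longrightarrow\ \theta\,\delta_{(CP_c,\ c/\theta)}+(1-\theta)\,\delta_{(C+\frac{\theta}{1-\theta}C(I-P_c),\ 0)}, \tag{2.3}$$
$$\delta_{(C,c)}\ \longrightarrow\ \tfrac12\delta_{(C,\,c+z)}+\tfrac12\delta_{(C,\,c-z)}. \tag{2.4}$$
Both preserve the barycenter. In (2.3), every row of the difference of the two new atoms is a multiple of $c$. In (2.4), only one row changes. So both are admissible. Call an atom *active* if its last row is nonzero.

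Choose an orthonormal basis $e_1=b/|b|,e_2,\dots,e_s$ of $L$, and fix $\theta\in(0,\frac12]$ and $\kappa\in(0,1)$. At stage 1, apply (2.3) to $(A,b)$ with weight $\theta$. At stage $i=2,\dots,s$, split each active atom $(C,c)$ by (2.4) with $z=\kappa^{-1}|c|e_i$. Then split both resulting atoms by (2.3) with weight $\frac12$.

By induction, the last row $c$ of an active atom entering stage $i$ lies in the span of $e_1,\dots,e_{i-1}$. Hence
$$0<|c\pm z|\le2\kappa^{-1}|c|,\qquad \|P_{c\pm z}-P_{e_i}\|_{\rm op}=\frac{|c|}{|c\pm z|}\le\kappa.$$
Every final active atom therefore has the form $(AP_1\cdots P_s,b')$, where the $P_i$ are orthogonal projections and
$$\|P_i-P_{e_i}\|_{\rm op}\le\kappa,\qquad |b'|\le(4/\kappa)^{s-1}|b|/\theta.$$
Since $AP_{e_1}\cdots P_{e_s}=0$, we get $|AP_1\cdots P_s|\le s\kappa|A|$. Inactive atoms have $b'=0$. Consequently
$$\int|A'|^{p-2}|b'|^2\,d\mu\le(s|A|)^{p-2}\,4^{2s-2}\,|b|^2\,\theta^{-2}\,\kappa^{p-2s}. \tag{2.5}$$

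The inactive atom of stage 1 satisfies $|A'-A|\le2\theta|A|$. The other atoms have total mass $\theta$ and satisfy $|A'|\le2|A|$. Thus
$$\int|A'-A|^p\,d\mu\le\big((2\theta)^p+3^p\theta\big)|A|^p. \tag{2.6}$$
Choose $\theta$ to make (2.6) small. Then choose $\kappa$ to make (2.5) small, which is possible because $p>2s$.

Finally, each $A'$ is obtained from $A$ by right multiplication by matrices $I+\gamma(I-P_c)$ with $c\in L$ and $\gamma\in\mathbb R$. These leave $L$ invariant, which proves the last assertion. □

We next treat all rows of $H$.

**Lemma 2.4.** *Let $p>2$, let $(A,H)$ be $p$-flat, and let $\varepsilon>0$. There is a finite laminate $\mu$ on $\mathbb R^{2m\times n}$ with barycenter $(A,H)$ such that*
$$\int\big(|A'-A|^p+|A'|^{p-2}|H'|^2\big)\,d\mu(A',H')<\varepsilon.$$

*Proof.* Write $b_i$ and $b_i'$ for the rows of $H$ and $H'$, and put
$$\Phi_j(A',H')=|A'-A|^p+|A'|^{p-2}\sum_{i\le j}|b_i'|^2.$$
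We construct finite laminates $\mu_0,\dots,\mu_m$ with barycenter $(A,H)$ and $\int\Phi_j\,d\mu_j<\varepsilon$. For all $i>j$, each atom of $\mu_j$ will satisfy
$$b_i'=b_i,\qquad\text{and}\qquad d(A',b_i)<p/2\ \text{ if } b_i\ne0. \tag{2.7}$$

Start with $\mu_0=\delta_{(A,H)}$. If $b_{j+1}=0$, put $\mu_{j+1}=\mu_j$. Otherwise, for each atom $(A',H')$ of $\mu_j$, apply Lemma 2.3 to $(A',b_{j+1})$ with tolerance $\varepsilon'$, keeping the other rows of $H'$ fixed. As $\varepsilon'\to0$, the new first block $A''$ tends to $A'$ in $p$-th mean. Since $\mu_j$ has finitely many atoms, $\int\Phi_{j+1}\,d\mu_{j+1}\to\int\Phi_j\,d\mu_j$. So the required bound holds for small $\varepsilon'$.

It remains to check (2.7). If $b_{j+1}$ lies in the row space of $A'$, so do the rows of $A''$, and $d(A'',b_i)\le d(A',b_i)$. Otherwise,
$$d(A'',b_i)\le\operatorname{rank}A'+1=d(A',b_{j+1})<p/2.$$
Take $\mu=\mu_m$. □

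We now pass from matrices to functions.

**Proposition 2.1.** *Let $p>2$, let $(u,h)$ be $p$-flat, and let $\varepsilon>0$. There are sequences $u_k\rightharpoonup u$ and $h_k\rightharpoonup h$ in $X$ such that*
$$\|u_k-u\|^p+E(u_k,h_k)\le\varepsilon,\qquad\forall k.$$

*Proof.* Put $Z(x)=(\nabla u(x),\nabla h(x))$. For pairs of matrices $Z=(Z_1,Z_2)$ and $Y=(Y_1,Y_2)$, let
$$G(Z,Y)=|Y_1|^p+|Z_1+Y_1|^{p-2}|Z_2+Y_2|^2.$$
Fix $\eta>0$. Almost every $x$ is an $L^p$-Lebesgue point of $Z$ at which $Z(x)$ is $p$-flat. For such $x$, Lemma 2.4 and Proposition 1.1(2) give $\zeta_x\in W_0^{1,\infty}((0,1)^n;\mathbb R^{2m})$ with
$$\int_{(0,1)^n}G(Z(x),\nabla\zeta_x)<\eta.$$

Extend $\zeta_x$ periodically. For a cube $K=a+(0,\rho)^n$ centered at $x$ with $\overline K\subset\Omega$, define
$$\zeta_{K,k}(y)=\frac\rho k\,\zeta_x\Big(\frac{k(y-a)}\rho\Big)\quad\text{on }K,\qquad \zeta_{K,k}=0\quad\text{elsewhere}.$$
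Then $\int_KG(Z(x),\nabla\zeta_{K,k})\,dy<\eta|K|$ for all $k$. By continuity and the growth of $G$, there is a constant $C_x$ such that
$$|G(Z',Y)-G(Z(x),Y)|\le\eta+C_x|Z'-Z(x)|^p$$
for all $Z'$ and all $|Y|\le\|\nabla\zeta_x\|_\infty$. Hence every sufficiently small such cube satisfies
$$\int_KG(Z(y),\nabla\zeta_{K,k}(y))\,dy\le3\eta|K|,\qquad\forall k.$$

The function $G(Z(\cdot),0)$ is integrable. By Vitali's covering theorem, we can choose finitely many disjoint cubes of this kind so that its integral over the rest of $\Omega$ is less than $\eta$. Put
$$(u_k,h_k)=(u,h)+\sum_K\zeta_{K,k}.$$
The perturbations have uniformly bounded gradients and tend to zero uniformly, so they are weakly null. Also
$$\|u_k-u\|^p+E(u_k,h_k)\le(3|\Omega|+1)\eta.$$
Taking $\eta$ small finishes the proof. □

We can now determine the directions in which convexity is forced.

**Theorem 2.1.** *Let $u\in X\setminus\{0\}$ and $h\in X$.*

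1) *If $(u,h)$ is $p$-flat, then $\underline D^2f(u;h)\ge0$ for every weakly continuous $f:X\to\mathbb R$ that is V-prox-regular near $u$.*

2) *If $(u,h)$ is not $p$-flat, there is an indefinite weakly continuous quadratic form $Q$ on $X$ that is V-prox-regular near $u$ and satisfies $Q(h)<0$.*

*Proof.* **(1)** If $p\le2$, then $h=0$, so assume $p>2$. By Lemma 2.1, $f+\sigma\phi$ is convex on some ball $B(u,2\rho)$ with $\rho\le\|u\|/2$. Apply Proposition 2.1 with $\varepsilon<\rho^p$, and put $M=\sup_k\|h_k\|$. When $M|t|<\rho$, convexity and (2.2) give
$$\begin{aligned}
f(u_k+th_k)+f(u_k-th_k)-2f(u_k)&\ge-\frac\sigma2\sum_\pm V(Ju_k,u_k\pm th_k)\\
&\ge-\sigma C_p(\|u\|/2)^{2-p}\big(\varepsilon t^2+M^p|t|^p\big).
\end{aligned}$$
Let $k\to\infty$, using the weak continuity of $f$. Then divide by $t^2$ and let $t\to0$. Finally let $\varepsilon\to0$.

**(2)** First let $p\le2$. Since $h\ne0$, there are $\Lambda_1,\Lambda_2\in X^*\setminus\{0\}$ with $\Lambda_1(h)=0$ and $\Lambda_2(h)=1$. Put $Q=\Lambda_1^2-\Lambda_2^2$. As $q=2$, Proposition 1.1(1) shows that $Q'+\sigma J$ is monotone near $u$ for large $\sigma$. Lemma 2.1 applies.

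Now let $p>2$, and let $k\ge1$ be the integer with
$$2k<p\le2k+2.$$
On a set of positive measure, some nonzero row of $\nabla h$ spans, together with the rows of $\nabla u$, a space of dimension at least $k+1$. That row can be completed to an independent family by $k$ rows of $\nabla u$. There are only finitely many choices of indices. So we can fix $j$ and a minor
$$\mathcal M(v,\eta)=\det\frac{\partial(v^{i_1},\dots,v^{i_k},\eta)}{\partial(x_{\alpha_0},\dots,x_{\alpha_k})},\qquad v\in X,\ \eta\in W_0^{1,p}(\Omega),$$
such that $\mathcal M(u,h^j)$ does not vanish almost everywhere. It is integrable because $k+1<p$. Choose $\chi\in C_c^\infty(\Omega)$ with $\int\chi\,\mathcal M(u,h^j)\ne0$.

Put $a_v=-\mathcal M(v,\chi)$. Since $2k<p$, the map $v\mapsto a_v$ is continuous from $X$ to $L^2(\Omega)$. For $v$ and $\eta$ smooth with compact support, $\int\mathcal M(v,\chi\eta)=0$. By the product rule and density,
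$$\int a_vw^j=\int\chi\,\mathcal M(v,w^j),\qquad\forall v,w\in X. \tag{2.8}$$

Let $\Lambda(w)=\int a_uw^j$, so that $\Lambda(h)\ne0$. Choose $\delta>0$ with $\delta\|h\|_{L^2}^2<\Lambda(h)^2$, and define
$$Q(w)=\delta\|w\|_{L^2}^2-\Lambda(w)^2.$$
This form is weakly continuous by Rellich's theorem. It is negative at $h$ and positive on $\ker\Lambda\setminus\{0\}$.

Choose $\rho<\|u\|$ so that $2\|a_v-a_u\|_{L^2}^2\le\delta$ for $v\in B(u,\rho)$. For such $v$ and all $w$,
$$\Lambda(w)^2\le2\Big(\int a_vw^j\Big)^2+\delta\|w\|_{L^2}^2.$$
Using (2.8), Hadamard's inequality and the Cauchy–Schwarz inequality, we obtain
$$-Q(w)\le2\|\chi\|_\infty^2\Big(\int|\nabla v|^k|\nabla w|\Big)^2\le2\|\chi\|_\infty^2\Big(\int|\nabla v|^{2k+2-p}\Big)E(v,w).$$
Since $0\le2k+2-p<2$, the last integral is bounded for $v\in B(u,\rho)$. By (2.1), $Q+\sigma\phi$ has nonnegative second derivative along every segment in this ball when $\sigma$ is large. Lemma 2.1 completes the proof. □

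The threshold follows.

**Theorem 2.2.** *The following assertions are equivalent.*

1) *$p>2\min\{n,m+1\}$.*

2) *Every weakly continuous $f:X\to\mathbb R$ that is V-prox-regular uniformly over a ball is convex on that ball.*

*Proof.* If $p>p_*$, every pair is $p$-flat. By Theorem 2.1(1) and Proposition 1.1(4), $f$ is convex on every segment of the ball that misses $0$. By continuity, it is convex on the ball.

If $p\le p_*$, put $s=\min\{n,m+1\}$. Choose $u\ne0$ and $h$ in $C_c^\infty(\Omega;\mathbb R^m)$ such that, on a nonempty open subset of $\Omega$, $u^i=x_i$ for $i<s$ and $h^1=x_s$. There $d(\nabla u,\nabla h^1)\ge s\ge p/2$. So $(u,h)$ is not $p$-flat, and Theorem 2.1(2) gives a counterexample to 2). □

**Remark 2.1.**

1) Let $p>p_*$, and let $S$ be closed and convex with nonempty interior. A weakly continuous $f$ satisfying the hypotheses of [4, Theorem 3.3] is convex on every ball in $S$, and hence on $S$. For such data, that theorem covers only convex problems.

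2) Weak continuity cannot be replaced by the weak lower semicontinuity used in [4, Theorem 2.3]. The function $f(u)=\log(1+\|u\|^2)$ is weakly lower semicontinuous and nonconvex, while $f+\phi$ is an increasing convex function of the norm.

## 3. Main results on the generalized $(f,\lambda)$-projection

Theorem 2.2 concerns a hypothesis in [4]. We now show that the conclusions there force convexity as well.

Let $S$ be nonempty and weakly closed, and let $f$ be weakly continuous and bounded below. Put
$$F=\lambda f+\phi+\psi_S.$$
Then $\pi_S^{f,\lambda}(v^*)$ is the set of minimizers of $F-v^*$. It is nonempty, and it stays bounded when $v^*$ does.

If $v\in\pi_S^{f,\lambda}(v^*)$, then $f(v)+\frac1{2\lambda}V(\cdot,v)$ is a differentiable majorant of the envelope that touches it at $v^*$. Any Fréchet subgradient of the envelope at $v^*$ therefore equals $(J^{-1}v^*-v)/\lambda$. Hence, as in [4, Theorem 2.1],
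$$\partial^Fe^V_{\lambda,S}f(v^*)\ne\emptyset\quad\Longrightarrow\quad\pi_S^{f,\lambda}(v^*)\text{ is a singleton}. \tag{3.1}$$
Thus each of the five assertions of [4, Theorem 2.2] implies the single-valuedness assumed in the next theorem. Its proof uses the conjugacy method that goes back to Asplund [2].

**Theorem 3.1.** *Let $p>p_*$ and $\lambda>0$. Let $S$ be nonempty and weakly closed, and let $f:X\to\mathbb R$ be weakly continuous and bounded below. Suppose that $\pi_S^{f,\lambda}$ is single-valued on an open set $U\subset X^*$. If $u\in\pi_S^{f,\lambda}(U)\cap\operatorname{int}S$ and $f$ is Fréchet differentiable at $u$, then $f$ is convex on a ball centered at $u$.*

*Proof.* Write $\pi=\pi_S^{f,\lambda}$. The conjugate $F^*$ is finite everywhere, and $\pi\subset\partial F^*$.

**Step 1.** We show that $\partial F^*(v^*)=\{\pi(v^*)\}$ for $v^*\in U$. Let $v\in\partial F^*(v^*)$ and $w^*\in X^*$, and choose $v_k\in\pi(v^*+w^*/k)$. Monotonicity gives $\langle w^*,v_k-v\rangle\ge0$. The sequence $(v_k)$ is a bounded minimizing sequence for $F-v^*$, so a subsequence converges weakly to the unique minimizer $\pi(v^*)$. Hence $\langle w^*,\pi(v^*)-v\rangle\ge0$. As $w^*$ is arbitrary, $v=\pi(v^*)$.

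**Step 2.** Let $u=\pi(u^*)$ with $u^*\in U$. Then $F$ is Fréchet differentiable at $u$ with derivative $u^*$, and
$$F(u)+\langle u^*,v-u\rangle\le F^{**}(v)\le F(v),\qquad\forall v\in X.$$
So the convex function $F^{**}$ is continuous near $u$ and Fréchet differentiable at $u$, with derivative $u^*$. By Proposition 1.1(3), at every $v$ near $u$ it has a subgradient $v^*\in U$. Then $v\in\partial F^*(v^*)$, and Step 1 gives $v=\pi(v^*)$. Therefore
$$F(v)=\langle v^*,v\rangle-F^*(v^*)=F^{**}(v).$$
Thus $\lambda f+\phi$ is convex near $u$. Apply Lemma 2.1 and Theorem 2.2. □

For functions that are nowhere locally convex, this excludes every continuity estimate.

**Corollary 3.1.** *Let $p>p_*$ and $\lambda>0$. Let $f:X\to\mathbb R$ be weakly continuous, Fréchet differentiable, bounded below and convex on no ball.*

1) *The set $D$ where $\pi_X^{f,\lambda}$ has at least two values is dense in $X^*$. The envelope $e^V_{\lambda,X}f$ has no Fréchet subgradient at any point of $D$.*

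2) *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous with $\omega(0)=0$. For $v^*$ in a residual subset of $X^*$, there are no $v\in X$ and $C>0$ such that*
$$\|w-v\|\le C\omega(\|w^*-v^*\|)$$
*for all $w^*$ near $v^*$ and all $w\in\pi_X^{f,\lambda}(w^*)$.*

*Proof.* Part 1) follows from Theorem 3.1 and (3.1). For 2), the sets
$$O_N=\bigcup_{w^*\in D}\Big\{v^*:\ \|v^*-w^*\|<\tfrac1N,\ \ 2N\omega(\|v^*-w^*\|)<\operatorname{diam}\pi_X^{f,\lambda}(w^*)\Big\}$$
are open and contain $D$. The estimate in 2) fails at every point of $\bigcap_{N\ge1}O_N$. □

**Example 3.1.** Let $\Lambda_1,\Lambda_2\in X^*$ be linearly independent, and put
$$f(u)=\exp\big(-\Lambda_1(u)^2-\Lambda_2(u)^2\big).$$
This function is weakly continuous and bounded, and all its derivatives are bounded. Given $u$, choose $h$ so that $(\Lambda_1h,\Lambda_2h)$ is a unit vector orthogonal to $(\Lambda_1u,\Lambda_2u)$. Then $f(u+th)=e^{-t^2}f(u)$, so $f$ is convex on no ball.

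For $p=2$ and small $\lambda$, the map $J+\lambda f'$ is strongly monotone, so $\pi_X^{f,\lambda}$ is single-valued and Lipschitz. For $p>p_*$, it is multivalued on a dense set for every $\lambda>0$.

The exponent in Theorem 3.1 cannot be lowered.

**Theorem 3.2.** *Let $1<p\le p_*$. There are $u\in X$, a weakly continuous $C^1$ function $f\ge0$ with $f(u)=0$, and a neighborhood $U$ of $Ju$ with the following properties.*

1) *The function $f$ is V-prox-regular near $u$, but it is convex on no ball centered at $u$.*

2) *For all small $\lambda>0$, the projection $\pi_X^{f,\lambda}$ is single-valued and Hölder continuous with exponent $1/(q-1)$ on $U$, and $\pi_X^{f,\lambda}(Ju)=u$.*

*Proof.* Take $u,h$ as in the proof of Theorem 2.2, and $Q$ from Theorem 2.1(2). The function $\widetilde Q=Q(\cdot-u)$ differs from $Q$ by an affine function. So $\widetilde Q+\sigma\phi$ is convex on a ball $B$ centered at $u$, for some $\sigma>0$. Put
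$$f=\max\{\widetilde Q,0\}^2.$$

**(1)** Let $a_0=\sup_B\widetilde Q>0$. On $B$,
$$f+2a_0\sigma\phi=\sup_{0\le a\le a_0}\big\{2a(\widetilde Q+\sigma\phi)+2(a_0-a)\sigma\phi-a^2\big\},$$
which is convex. Hence $f$ is V-prox-regular near $u$.

Choose $z$ with $Q(z)>0$, and then $\gamma>0$ so small that $Q(\gamma z\pm h)<0$. For every $t\ne0$, the function $f$ vanishes at the two points $u+t(\gamma z\pm h)$ and is positive at their midpoint.

**(2)** Let $v\in\pi_X^{f,\lambda}(v^*)$ with $\|v^*-Ju\|\le1$. Since $u$ minimizes $f$, we have $V(v^*,v)\le V(v^*,u)$. This bounds $\|v\|$. By (1.1), it also gives
$$V(Ju,v)\le2\|v^*-Ju\|\,\|v-u\|.$$
By Proposition 1.1(1), $v\in B$ for all $v^*$ in some ball $U$ centered at $Ju$, and $v=u$ when $v^*=Ju$.

For $\lambda\le1/(4a_0\sigma)$, the map $\lambda f'+\frac12J$ is monotone on $B$. If $v_i\in\pi_X^{f,\lambda}(v_i^*)$ with $v_i^*\in U$, then $v_i^*=\lambda f'(v_i)+Jv_i$. Hence, for a constant $K>0$,
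$$\langle v_1^*-v_2^*,v_1-v_2\rangle\ge\tfrac12\langle Jv_1-Jv_2,v_1-v_2\rangle\ge K\|v_1-v_2\|^q.$$
This gives both single-valuedness and the Hölder estimate. □

We turn to sets. Call $u$ a *w-smooth boundary point* of $S$ if $S$ coincides near $u$ with $\{g\le0\}$, where $g:X\to\mathbb R$ is weakly continuous and $C^1$, $g(u)=0$ and $g'(u)\ne0$.

**Theorem 3.3.** *The following assertions are equivalent.*

1) *$p>2\min\{n,m+1\}$.*

2) *If $S\subset X$ is weakly closed and generalized uniformly V-prox-regular, and $u$ is a w-smooth boundary point of $S$, then $S\cap B(u,\rho)$ is convex for some $\rho>0$.*

*Proof.* Steps 1–3 prove that 1) implies 2). Step 4 proves the converse.

**Step 1.** We write $S$ locally as an epigraph. Choose $e\in X$ with $\langle g'(u),e\rangle=-1$. Choose $s_0>0$ small, and then a small ball $B$ centered at $u$. We may assume that on $W=B+[-s_0,s_0]e$ the set $S$ coincides with $\{g\le0\}$, the derivative $g'$ is bounded, and $\langle g',e\rangle\le-\frac12$. We may also assume that $g(v-s_0e)>0>g(v+s_0e)$ for $v\in B$.

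For $v\in B$, let $\tau(v)$ be the unique zero of $s\mapsto g(v+se)$ in $[-s_0,s_0]$, and put $\hat v=v+\tau(v)e\in S$. Then $S\cap B=\{\tau\le0\}$. By the implicit function theorem, $\tau$ is $C^1$ and
$$\tau'(v)=\frac{g'(\hat v)}{|\langle g'(\hat v),e\rangle|},\qquad\langle\tau'(v),e\rangle=-1.$$
If $v_k\rightharpoonup v$ within $B$, every cluster point $s$ of $(\tau(v_k))$ satisfies $g(v+se)=0$. So $\tau$ is weakly continuous on $B$. It suffices to prove that $\tau$ is convex.

**Step 2.** We claim that, for a constant $C$,
$$\tau(w)\ge\tau(v)+\langle\tau'(v),w-v\rangle-CV(J\hat v,\hat w),\qquad\forall v,w\in B. \tag{3.2}$$
For small $s>0$, the point $y_s=\hat v-se$ lies outside $S$. Since $S$ is weakly closed, there is $z_s\in\pi_S(Jy_s)$. As $V(Jy_s,z_s)\le V(Jy_s,\hat v)\to0$, we have $z_s\to\hat v$.

By (1.1), the nonzero functional $Jy_s-Jz_s$ belongs to $N^\pi(S;z_s)$. By the Lagrange multiplier rule, it is a positive multiple of $g'(z_s)$ for small $s$. Apply (1.3) and let $s\to0$. This gives
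$$\langle\tau'(v),\hat w-\hat v\rangle\le\frac{\|\tau'(v)\|}{2r}V(J\hat v,\hat w).$$
Since $\tau'$ is bounded and $\langle\tau'(v),e\rangle=-1$, this proves (3.2).

**Step 3.** Fix $v\in B\setminus\mathbb Re$, so that $\hat v\ne0$. Fix $h\in X$, and put $a=\langle\tau'(v),h\rangle$. Apply Proposition 2.1 to $(\hat v,h+ae)$, with $\varepsilon^{1/p}$ smaller than both $\|\hat v\|/4$ and $\operatorname{dist}(v,X\setminus B)$. We obtain $y_k\rightharpoonup\hat v$ and $z_k\rightharpoonup h+ae$. Put
$$v_k=y_k-\tau(v)e,\qquad h_k=z_k-ae,\qquad w_k^\pm=v_k\pm th_k.$$
For small $t$, the points $v_k$ and $w_k^\pm$ and their weak limits lie in $B$.

Weak continuity of $\tau$ gives $\|\hat v_k-y_k\|\to0$. Since
$$E(\hat v_k,z_k)\le C_p\big(E(y_k,z_k)+\|\hat v_k-y_k\|^{p-2}\|z_k\|^2\big),$$
we get $\limsup_kE(\hat v_k,z_k)\le C_p\varepsilon$. Moreover,
$$\hat w_k^\pm-\hat v_k=\pm tz_k+s_k^\pm e,\qquad\text{where}\quad\lim_ks_k^\pm=\tau(v\pm th)-\tau(v)\mp ta=o(t).$$
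Now use (2.2) and the inequality $E(y,z+z')\le2E(y,z)+2\|y\|^{p-2}\|z'\|^2$. For fixed $\varepsilon$ they give
$$\limsup_kV(J\hat v_k,\hat w_k^\pm)\le C'\varepsilon t^2+o(t^2),$$
with $C'$ independent of $\varepsilon$.

Add (3.2) for the pairs $(v_k,w_k^+)$ and $(v_k,w_k^-)$. The linear terms cancel. Let $k\to\infty$, divide by $t^2$, and let $t\to0$ and then $\varepsilon\to0$. We obtain $\underline D^2\tau(v;h)\ge0$. Hence $\tau$ is convex on every segment of $B$ that misses the line $\mathbb Re$. Every segment of $B$ is a limit of such segments, so $\tau$ is convex.

**Step 4.** Let $p\le p_*$, and take $u,h,Q$ as in the proof of Theorem 3.2. Choose $\xi\in X^*$ and a unit vector $e$ with $\langle\xi,h\rangle=0$ and $\langle\xi,e\rangle=1$. Put
$$g(v)=Q(v-u)-\langle\xi,v-u\rangle,\qquad S=\{v\in\overline B(u,\rho):g(v)\le0\},\qquad z=u+\rho e.$$
The set $S$ is weakly compact, and $u$ is a w-smooth boundary point. For some $\sigma>0$ and all small $\rho$, the function $g+\sigma\phi$ is convex on $B(u,2\rho)$, and
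$$g(v)+\langle g'(v),z-v\rangle=-\rho+\rho^2Q(e)-Q(z-v)\le-\rho/2,\qquad\forall v\in\overline B(u,\rho).$$

Let $v,w\in S$. Convexity gives
$$g(v)+\langle g'(v),w-v\rangle\le\tfrac\sigma2V(Jv,w).$$
Take $\gamma>\sigma V(Jv,w)/\rho$, and put $y=w-v+\gamma(z-v)$. By the last two inequalities, either $g(v)<0$ or $\langle g'(v),y\rangle<0$. In both cases $v+ty\in S$ for small $t>0$.

Every $\nu\in N^\pi(S;v)$ therefore satisfies $\langle\nu,y\rangle\le0$, and so $\langle\nu,w-v\rangle\le2\rho\gamma\|\nu\|$. Letting $\gamma$ decrease to $\sigma V(Jv,w)/\rho$ proves (1.3) with $r=1/(4\sigma)$.

Finally, $g(u\pm th)=t^2Q(h)<0$ for $t\ne0$. For small $t$ and then small $s>0$, both points $u\pm th-se$ lie in $S$. Their midpoint does not, because $g(u-se)=s+s^2Q(e)>0$. Thus 2) fails. □

**Remark 3.1.** Theorems 2.2 and 3.1–3.3 and Corollary 3.1 also hold for $X=L^p(0,1)$, with $p_*$ replaced by $2$. For $p\le2$, use the form $\Lambda_1^2-\Lambda_2^2$ from Theorem 2.1(2). For $p>2$, put $E(v,w)=\int|v|^{p-2}w^2$. Only Proposition 2.1, now for all pairs $(u,h)$, needs a new proof. Let $\chi_k$ be the characteristic function of the set where the fractional part of $kx$ is less than $\theta$, and take
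$$u_k=\frac{(1-\chi_k)u}{1-\theta},\qquad h_k=\frac{\chi_kh}{\theta}.$$
Then $u_k\rightharpoonup u$, $h_k\rightharpoonup h$ and $E(u_k,h_k)=0$. Also $\|u_k-u\|^p\to\big(\theta+\theta^p(1-\theta)^{1-p}\big)\|u\|^p$, which is small when $\theta$ is small.

## 4. Conclusions

On $W_0^{1,p}(\Omega;\mathbb R^m)$ with the norm $\|\nabla u\|_{L^p}$, V-prox-regularity over a ball admits weakly continuous functions that are nonconvex there exactly when $p\le2\min\{n,m+1\}$. Above this exponent, laminates force convexity in every direction. At and below it, minors provide nonconvex examples.

Above the threshold, the obstruction belongs to the envelope itself. Let $f$ be weakly continuous, Fréchet differentiable and bounded below. Then $e^V_{\lambda,X}f$ can be Fréchet differentiable on an open set only if $f$ is convex near every projected point. For this class, no weaker regularity hypothesis can extend the differentiability and Hölder results of [4] beyond local convexity.

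These statements concern the stated norm and require $f$ itself to be weakly continuous. We have not determined the thresholds for other equivalent norms or for Sobolev spaces of higher order.
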